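\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\leps}{\underline{\varepsilon}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{ques}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title[Lifting polynomials and a finite de Finetti theorem]
{Lifting polynomials and an optimal finite\\ de Finetti theorem for convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a state on a pair of convex bodies that has a symmetric extension to $m$
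copies of the second body, of dimension $n$. We prove that it is within
$O(\min\{n^2/m,\,n/\sqrt m\})$ of a separable state in base norm. The constant is
absolute, and for every $n\ge2$ and every $m$ the Euclidean ball attains the bound up
to an absolute factor. The best earlier rate known to us for general convex bodies is
$m^{-1/2}$. The proof constructs lifting polynomials that serve all projected
descriptions of a convex set at once, so it also gives a matrix Positivstellensatz.
Suppose a bounded spectrahedrop, defined by a strictly feasible pencil, stays inside
another spectrahedrop when enlarged by a relative margin $\eps$. Then the containment
has a certificate with constant multipliers and one Kronecker power of the pencil, of
order $O(1+n^2/\eps)$. For certificates of this form, $n\ge2$ and $\eps\le1$, this
order is optimal in the worst case.
\end{abstract}

\maketitle

\section{Introduction}

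Deciding whether one convex set lies inside another becomes much harder when the sets
are given as projections. Let $A(x,y)$ and $B(x,z)$ be linear pencils, that is, real
symmetric matrices whose entries are affine polynomials, with $x=(x_1,\dots,x_n)$.
They define the \emph{spectrahedrops}
\[
P_A:=\{x\in\R^n:\exists y,\ A(x,y)\succeq0\},\qquad
P_B:=\{x\in\R^n:\exists z,\ B(x,z)\succeq0\}.
\]

If the variables $y,z$ are absent, the standard certificate for $P_A\subseteq P_B$ is
an identity
\begin{equation}\label{eq:cp}
B(x)=\sum_i V_i^TA(x)V_i
\end{equation}
with constant matrices $V_i$; see \cite{BTN,HKM}. For bounded sets it exists after
$P_A$ is shrunk about a suitable point by a factor of order $n$, and in general such a
loss is unavoidable \cite{DDSS,FNT}. Hierarchies with polynomial multipliers are
studied in \cite{KTT}, and projections in \cite{Kel}.

To handle the variables $z$, Klep and Nie \cite{KN} substitute \emph{lifting
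polynomials} $z=p(x)$. Under an archimedean hypothesis and strict feasibility of
$B(x,\cdot)$ over $P_A$, they show that $p$ can be chosen with $B(x,p(x))$ in the
quadratic module of $A$. Their $p$ comes from the Stone--Weierstra\ss{} theorem, which
gives no bound on its degree. Their multipliers may depend on $y$, and they ask when
this can be avoided.

We study the certificate
\begin{equation}\label{eq:cert}
B(x,p(x))=\sum_i V_i^T\,A(x,y)^{\otimes m}\,V_i ,
\end{equation}
in which the $V_i$ are again constant. We call $m$ its \emph{order}. Kronecker powers
preserve positive semidefiniteness, so \eqref{eq:cert} implies $P_A\subseteq P_B$. For
fixed $m$ and $\deg p\le m$, the search for \eqref{eq:cert} is a semidefinite program.
Without lifting polynomials, certificates of this kind are due to Handelman \cite{Han}
for polytopes and to Guo \cite{Guo} for matrix inequalities.

The question of how large $m$ must be is dual to a question in probability. A
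\emph{finite de Finetti theorem} says that a system which is correlated in the same
way with $m$ interchangeable systems is almost classically correlated with each of
them. The states of a single system form a convex body $K$. The error is known to be
$O(1/m)$ when $K$ is a simplex \cite{DF} or the set of density matrices
\cite{CKMR,NOP}; see \cite{CT} for products of simplices. These proofs use the special
structure of $K$. For an arbitrary $K$, convergence was proved by Aubrun,
M\"uller-Hermes and Pl\'avala \cite{AMP}, following \cite{BL}, and applied to
optimization in \cite{PLG}. Zeiss, Ko\ss mann, Schwonnek and Pl\'avala \cite{ZKSP}
recently obtained the rate $O(m^{-1/2})$. The same rate appears in the work of Berta,
Borderi, Fawzi and Scholz \cite{BBFS} on affine sections of the set of density
matrices, such as the set of quantum channels. We know of no faster rate in either
generality.

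\subsection*{Contributions}

We determine the worst-case rate in both problems, as a function of $n$ and $m$, up to
an absolute factor. Put
\begin{equation}\label{eq:rates}
\eps_{n,m}:=\min\Big\{\frac{160\,n^2}{m},\ \frac{6n}{\sqrt m}\Big\},\qquad
\leps_{n,m}:=\frac12\Big(\sqrt{1+\frac{(n-1)^2}{m}}-1\Big).
\end{equation}
For $n\ge2$, both numbers lie between $1/20$ and $160$ times
$\min\{n^2/m,n/\sqrt m\}$. For a convex body $K$ write $K_\eps:=K+\eps(K-K)$. If
$K=-K$, this is $(1+2\eps)K$. The results are as follows.

\begin{enumerate}[label={\rm(\Roman*)}]
\item \emph{A de Finetti theorem for all convex bodies.} A bipartite state with a
symmetric extension to $m$ copies of a convex body $K\subseteq\R^n$ is within
$2\eps_{n,m}$ of a separable state (Theorem~\ref{thm:df}). The bound depends neither on
the shape of $K$ nor on the other party. For marginals on $k$ copies the error is at
most $2000k^2n^2/m$, provided this number is at most $1$ (Theorem~\ref{thm:dfk}). In
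particular, the rate $1/m$ holds for quantum states with arbitrary linear constraints,
when these are imposed on the whole extension (Corollary~\ref{cor:quantum}).

\item \emph{An effective Positivstellensatz with lifting polynomials.} Let $A$ be
strictly feasible and let $K=\overline{P_A}$ be bounded. If
$K_{\eps_{n,m}}\subseteq P_B$, then \eqref{eq:cert} holds with $\deg p\le m$
(Theorem~\ref{thm:pos}). The sizes of the pencils, their coefficients and the numbers
of lifting variables play no role. Theorem~\ref{thm:poly} allows the part of $B$ that
is free of $z$ to be a polynomial of higher degree.

\item \emph{Optimality.} Let $n\ge2$ and $m\ge1$. The bipartite bound in (I) and the
statement about pencils in (II) both become false if $\eps_{n,m}$ is replaced by a
number smaller than $\leps_{n,m}$. We make no optimality claim for the dependence on
$k$, or for certificates with polynomial multipliers.
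\end{enumerate}

The upper bounds come from one construction (Theorem~\ref{thm:main}). We write $x$ as a
convex combination $\sum_iq_i(x)u_i$ of fixed points $u_i\in K_{\eps_{n,m}}$, where
each $q_i$ is a sum of products of $m$ affine functions that are nonnegative on $K$. If
$z_i$ is any lift of $u_i$, then $\sum_iq_i(x)z_i$ is a lifting polynomial.

In statistical language, this is an unbiased estimator of $x$ from $m$ measurements
whose values stay within $O(n^2/m)$ of $K$, although sampling errors are of order
$m^{-1/2}$. It is possible because a measurement can be tuned so that its noise is
nearly parallel to the nearby parts of the boundary. Several ingredients are borrowed.
The tuned measurement comes from John's theorem \cite{John}, as in optimal experimental
design \cite{KW}. Conditioning on measurement outcomes is the basis of the de Finetti
theorems in \cite{BH,BBFS}. That adaptive measurements can turn $m^{-1/2}$ into
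$m^{-1}$ is known in qubit tomography \cite{Mah}. The lower bound adapts the Fisher
information argument of Gill and Massar \cite{GM}. The main new step is
Proposition~\ref{prop:adapt}, which controls all supporting hyperplanes of an arbitrary
convex body simultaneously, with no logarithmic loss.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:bary} contains the construction
and the matching lower bound. Section~\ref{sec:df} derives the de Finetti theorems, and
Section~\ref{sec:drop} treats containment of spectrahedrops. Section~\ref{sec:con}
gives the quantum case and some open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Throughout, $K\subseteq\R^n$ is a convex body, that is, a compact convex set with
nonempty interior, and $n\ge1$. The Euclidean unit ball is $\Ball$. Let $\|\cdot\|$ be
the norm with unit ball $K-K$, and let $d(u):=\min_{v\in K}\|u-v\|$. Thus
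$K_\eps=\{u:d(u)\le\eps\}$.

An \emph{effect} is an affine polynomial $\ell$ with $0\le\ell\le1$ on $K$. Its linear
part is denoted by $\ell'$. The dual norm of a linear form is its maximum on $K$ minus
its minimum on $K$. Hence, by separation,
\begin{equation}\label{eq:dist}
\|v\|=\max_{\ell}|\ell'(v)|,\qquad d(u)=\max_{\ell}\,\big(-\ell(u)\big),
\end{equation}
where $\ell$ ranges over the effects. We will often use that an affine function $a$
satisfies
\begin{equation}\label{eq:lip}
|a(u)-a(v)|\le2\,\|u-v\|\,\max_K|a|\qquad(u,v\in\R^n).
\end{equation}

Let $\R[x]_m$ be the space of polynomials of degree at most $m$. Let $\cH_m=\cH_m(K)$
be the convex cone generated by the products of $m$ affine polynomials that are
nonnegative on $K$. Constant factors are allowed, so $\cH_m\subseteq\cH_{m+1}$. If
$q=\ell_1\cdots\ell_m$ is a product of effects, then
\[
1-q=\sum_{j=1}^m\ell_1\cdots\ell_{j-1}(1-\ell_j)\in\cH_m .
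\]
Such products span $\R[x]_m$, so $1$ is an interior point of $\cH_m$.

A \emph{state of order $m$} is a linear functional $L$ on $\R[x]_m$ with $L(1)=1$ and
$L\ge0$ on $\cH_m$. It need not come from a measure. It is \emph{faithful} if $L(q)>0$
for every nonzero $q\in\cH_m$. Evaluation at an interior point of $K$ is faithful, and
so is every proper convex combination of it with another state. Functionals are applied
to vectors entrywise.

\subsection{Symmetric extensions}

Let $K_0$ be a nonempty compact convex set in a finite-dimensional space with
coordinates $w$. An \emph{extension of order $m$} on $(K_0,K)$ is a linear functional
$\Lambda$ on $\R[w]_1\otimes\R[x]_m$ such that $\Lambda(1)=1$ and $\Lambda(aq)\ge0$
whenever $a\in\R[w]_1$ is nonnegative on $K_0$ and $q\in\cH_m$. Equivalently, $\Lambda$
restricts to a state on $\R[x]_m$ and
\begin{equation}\label{eq:ext}
\Lambda(wq)\in\Lambda(q)\,K_0\qquad\text{for all }q\in\cH_m .
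\end{equation}

Multiplication identifies the $m$th symmetric power of $\R[x]_1$ with $\R[x]_m$. So the
extensions of order $m$ are the normalized elements of the maximal tensor product of
the cone over $K_0$ with $m$ copies of the cone over $K$ that are invariant under
permutations of the copies. The \emph{marginal on $k$ copies} is the restriction of
$\Lambda$ to $\R[w]_1\otimes\R[x]_k$. For $k=1$ it is called \emph{separable} if it is
integration against a probability measure on $K_0\times K$.

Each $f\in\R[w]_1\otimes\R[x]_k$ has a unique \emph{polarization} $F(w;x^1,\dots,x^k)$,
which is affine in each argument, is symmetric in the $x^l$, and satisfies
$F(w;x,\dots,x)=f(w,x)$. Set
\[
\|f\|_{(k)}:=\max_{K_0\times K^k}|F| .
\]
For $k=1$ this is the maximum of $|f|$ on $K_0\times K$. Its dual is the base norm of
the minimal tensor product, which dominates the base norms of all larger tensor
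products.

\subsection{Two classical results}

\begin{theorem}[John \cite{John}]\label{thm:john}
Let $T=-T$ be a compact spanning set of linear forms on $\R^n$. There is an inner
product on $\R^n$ with the following property, where it is used to identify forms with
vectors. The set $T$ lies in the unit ball, and there are finitely many unit vectors
$t_j\in T$ and numbers $\lambda_j>0$ with
\[
\sum_j\lambda_j=1,\qquad n\sum_j\lambda_j\langle t_j,v\rangle\,t_j=v\quad(v\in\R^n).
\]
\end{theorem}

A pencil is \emph{strictly feasible} if it is positive definite at some point. The next
statement is semidefinite duality under Slater's condition; see \cite{BTNbook}.

\begin{theorem}\label{thm:dual}
If $A(x,y)$ is strictly feasible and the affine polynomial $\ell(x)$ is nonnegative on
$P_A$, then $\ell(x)=\lambda+\tr(ZA(x,y))$ identically, for some $\lambda\ge0$ and
$Z\succeq0$.
\end{theorem}

\section{Barycentric Systems on Convex Bodies}\label{sec:bary}

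A \emph{barycentric system of order $m$} on $K$ is a finite family of \emph{weights}
$q_i\in\cH_m$ and \emph{nodes} $u_i\in\R^n$ satisfying the polynomial identities
\begin{equation}\label{eq:bary}
\sum_iq_i(x)=1,\qquad\sum_iq_i(x)\,u_i=x .
\end{equation}
A system of order $m$ is also a system of every larger order. This section proves the
following result and shows that it is sharp.

\begin{theorem}\label{thm:main}
For every convex body $K\subseteq\R^n$ and every $m\ge1$ there is a barycentric system
of order $m$ on $K$ whose nodes lie in $K_{\eps_{n,m}}$.
\end{theorem}

\subsection{A system of order one adapted to a point}

\begin{lemma}\label{lem:design}
For every interior point $c$ of $K$ there are a Euclidean norm $|\cdot|_c$ on $\R^n$
and a barycentric system $(e_i,g_i)$ of order one, with nonzero weights, such that
\begin{align}
|\ell'(v)|&\le\sqrt{\ell(c)}\;|v|_c
 \qquad\text{for all effects $\ell$ and all }v\in\R^n,\label{eq:local}\\
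\sum_ie_i(c)\,|g_i-c|_c^2&=n^2.\label{eq:var}
\end{align}
In particular, $\|v\|\le|v|_c$.
\end{lemma}

\begin{proof}
Call an effect normalized if it attains both $0$ and $1$ on $K$. The normalized effects
form a compact set that is invariant under $\ell\mapsto1-\ell$. Since $c$ is interior,
they satisfy $\sigma_\ell:=\sqrt{\ell(c)(1-\ell(c))}>0$. Apply Theorem~\ref{thm:john}
to
\[
T=\{\ell'/\sigma_\ell:\ \ell\text{ normalized}\},
\]
and let $|\cdot|_c$ be the resulting norm. Then \eqref{eq:local} holds for normalized
effects. Every effect has the form $\ell=\alpha+\beta\tilde\ell$ with $\tilde\ell$
normalized, $\alpha\ge0$ and $0\le\beta\le1$. As $\beta^2\tilde\ell(c)\le\ell(c)$,
inequality \eqref{eq:local} holds for $\ell$ too.

Write $t_j=\ell_j'/\sigma_j$ with $\sigma_j=\sigma_{\ell_j}$. For each $j$ take the two
weights $\lambda_j\ell_j$ and $\lambda_j(1-\ell_j)$, with respective nodes
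\[
c+n\,\frac{1-\ell_j(c)}{\sigma_j}\,t_j
\qquad\text{and}\qquad
c-n\,\frac{\ell_j(c)}{\sigma_j}\,t_j .
\]
The weights add up to $1$, and the weighted sum of the nodes is
\[
c+n\sum_j\lambda_j\frac{\ell_j(x)-\ell_j(c)}{\sigma_j}\,t_j
=c+n\sum_j\lambda_j\langle t_j,x-c\rangle\,t_j=x .
\]
The pair with index $j$ contributes $\lambda_jn^2$ to \eqref{eq:var}. The last
assertion follows from \eqref{eq:dist} and \eqref{eq:local}.
\end{proof}

For each $c$ we fix such a norm and system, and say that they are \emph{adapted to
$c$}.

\subsection{Adaptive sampling}

In this subsection $L$ is a fixed faithful state of order $m$.

A \emph{sampling tree} of depth $N<m$ is a finite rooted tree with all leaves at depth
$N$. Each inner vertex carries a barycentric system $(e_i,g_i)$ of order one with
nonzero weights, and the pairs $(e_i,g_i)$ label the edges to its children. For a vertex
$\alpha$, let $q_\alpha$ be the product of the weights on the path from the root to
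$\alpha$. For an inner vertex, $q_\alpha$ is the sum of the $q_\beta$ over the children
$\beta$ of $\alpha$. Consequently there is a random path from the root to a leaf
$\omega$ that visits each $\alpha$ with probability $L(q_\alpha)>0$. When the path uses
an edge labelled $(e_i,g_i)$, we say that it \emph{draws} $g_i$.

Define
\[
c_\alpha:=\frac{L(q_\alpha x)}{L(q_\alpha)},\qquad \xi:=c_\omega .
\]
If $\ell\ne0$ is affine and nonnegative on $K$, then
$\ell(c_\alpha)=L(q_\alpha\ell)/L(q_\alpha)>0$. So every $c_\alpha$ is an interior point
of $K$. Summing over the leaves below $\alpha$ gives
\begin{equation}\label{eq:mart}
\E[\,\xi\mid\alpha\,]=c_\alpha ,
\end{equation}
where we condition on the event that the path visits $\alpha$.

The draws need not be a mixture of independent samples from points of $K$. The next
lemma shows that $\xi$ can nevertheless play the part of the point being sampled.

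\begin{lemma}\label{lem:sample}
Let $\alpha$ be a vertex, put $c=c_\alpha$, and select $b\ge1$ depths between the depth
of $\alpha$ and $N-1$. Assume that in the subtree rooted at $\alpha$, all vertices at
the selected depths carry the system adapted to $c$. Let $u$ be the mean of the $b$
nodes drawn there. If $N+b\le m$, then
\[
\E\big[\,|u-\xi|_c^2\mid\alpha\,\big]\le\frac{4n^2}{b}.
\]
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $\alpha$. Let $(e_i,g_i)$ be the
system adapted to $c$. Prolong the subtree by $b$ further levels, all carrying this
system. Since $N+b\le m$, the numbers $L(q_\beta)$ define a continuation of the random
path. Let $G_1,\dots,G_b$ be the nodes drawn at the selected depths, let
$G_{b+1},\dots,G_{2b}$ be those drawn at the new levels, and let $\tilde u$ be the mean
of the latter. By \eqref{eq:bary} we have $\E[\tilde u\mid\omega]=c_\omega=\xi$. As $u$
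is determined by $\omega$, Jensen's inequality gives
\[
\E|u-\xi|_c^2\le\E|u-\tilde u|_c^2 .
\]

Fix indices $i_1,\dots,i_{2b}$, and add up the $q_\beta$ over all leaves $\beta$ of the
prolonged subtree that have these indices in the $2b$ draws. We carry out the summation
from the bottom level upwards. The level of the $s$th draw contributes the factor
$e_{i_s}$, which is the same at all its vertices. Every other level contributes a sum of
weights, which is $1$. Hence these indices occur with probability
\[
L(q_\alpha\,e_{i_1}\cdots e_{i_{2b}})/L(q_\alpha).
\]
This expression is symmetric, so $G_1,\dots,G_{2b}$ are exchangeable. A single draw has
index $i$ with probability $e_i(c)$, so $\E|G_s-c|_c^2=n^2$ by \eqref{eq:var}.

Put $D_s=G_s-G_{b+s}$ for $s\le b$. Then $\E|D_s|_c^2\le4n^2$. Exchanging $G_s$ and
$G_{b+s}$ changes the sign of $D_s$ and fixes the other differences, so
$\E\langle D_s,D_t\rangle_c=0$ for $s\ne t$. Since $u-\tilde u=\frac1b\sum_sD_s$, the
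claim follows.
\end{proof}

Now let $b=2^J$ with $J\ge0$, let $k\ge1$, and assume
\begin{equation}\label{eq:budget}
(k+2)\,b-1\le m .
\end{equation}
We build a sampling tree in stages $j=0,\dots,J$. For $j<J$, stage $j$ has $2^j$ levels.
Stage $J$ consists of $k$ consecutive blocks of $b$ levels each. If stage $j$ starts at
the vertex $\alpha$, we write $c_j:=c_\alpha$ and use the system adapted to $c_j$
throughout this stage. The depth is $N=(k+1)b-1$, so $N+b\le m$. Let $U_1,\dots,U_k$ be
the means of the nodes drawn in the $k$ final blocks.

These means are unbiased in the following sense. If block $l$ starts at $\alpha$, and
$\beta$ runs through the descendants of $\alpha$ at which it ends, then \eqref{eq:bary}
gives
\begin{equation}\label{eq:unbiased}
\sum_\beta q_\beta=q_\alpha,\qquad\sum_\beta q_\beta\,U_l(\beta)=q_\alpha\,x .
\end{equation}

\begin{prop}\label{prop:adapt}
For $l=1,\dots,k$,
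\[
\E\,\|U_l-\xi\|^2\le\frac{4n^2}{b},\qquad \E\,d(U_l)\le\frac{40\,n^2}{3\,b}.
\]
\end{prop}

\begin{proof}
Let $\zeta:=|U_l-\xi|_{c_J}$. Lemma~\ref{lem:sample} gives $\E\zeta^2\le4n^2/b$, which
implies the first bound.

For $j<J$, put $\eta_j:=|c_{j+1}-\xi|_{c_j}$, and let $M_j$ be the mean of the nodes
drawn in stage $j$. Condition on the vertex where stage $j$ ends. Then $M_j$ and the norm
$|\cdot|_{c_j}$ are fixed, and $\xi$ has mean $c_{j+1}$ by \eqref{eq:mart}. The mean
minimizes the expected squared distance in any Euclidean norm. Together with
Lemma~\ref{lem:sample}, this yields
\[
\E\,\eta_j^2\le\E\,|M_j-\xi|_{c_j}^2\le4n^2\,2^{-j}.
\]
Define random variables by $R_0:=1$ and $R_{j+1}:=\eta_j^2+\frac14R_j$. By induction,
\begin{equation}\label{eq:R}
\E R_j\le16n^2\,2^{-j}\qquad(0\le j\le J).
\end{equation}

Fix a path and an effect $\ell$. By \eqref{eq:local},
\[
\ell(c_{j+1})\le\ell(\xi)+\eta_j\sqrt{\ell(c_j)}
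\le\ell(\xi)+\eta_j^2+\tfrac14\ell(c_j).
\]
Since $\ell(c_0)\le1$ and $\ell(\xi)\ge0$, induction on $j$ gives
$\ell(c_j)\le\frac43\ell(\xi)+R_j$. Using \eqref{eq:local} once more, we obtain
\[
-\ell(U_l)\le-\ell(\xi)+\zeta\sqrt{\ell(c_J)}
\le-\ell(\xi)+\tfrac34\ell(c_J)+\tfrac13\zeta^2
\le\tfrac34R_J+\tfrac13\zeta^2 .
\]
The right side does not depend on $\ell$. By \eqref{eq:dist}, it therefore bounds
$d(U_l)$ on every path. By \eqref{eq:R}, its expectation is at most
$(12+\frac43)n^2/b$.
\end{proof}

\subsection{Removing the dependence on the state}

The tree above depends on $L$, and its estimates are close to $K$ only on average. The
next lemma removes both defects, at the cost of doubling the order.

\begin{lemma}\label{lem:minimax}
Suppose that for every faithful state $L$ of order $m$ there is a barycentric system
$(q_i,u_i)$ of order $m$ with $\sum_iL(q_i)\,d(u_i)\le\eps_0$. Then for every
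$\eps>\eps_0$ there is a barycentric system of order $2m$ with all nodes in $K_\eps$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of the polynomials $\sum_id(u_i)\,q_i$, where $(q_i,u_i)$
ranges over the systems of order $m$. It is convex, because two systems can be merged
after scaling their weights by $\tau$ and $1-\tau$.

We claim that $\eps-P\in\cH_m$ for some $P\in\mathcal P$. If not, the convex sets
$\eps-\mathcal P$ and $\cH_m$ are disjoint. So there is a nonzero functional $L$ that is
nonnegative on $\cH_m$ and nonpositive on $\eps-\mathcal P$. Since $1$ is interior to
$\cH_m$, we may assume $L(1)=1$. Then $L(P)\ge\eps$ for all $P\in\mathcal P$. Choose an
interior point $c$ of $K$ and $\tau\in(0,1)$ with $(1-\tau)\eps>\eps_0$. The faithful
state $q\mapsto(1-\tau)L(q)+\tau q(c)$ exceeds $\eps_0$ on all of $\mathcal P$. This
contradicts the hypothesis and proves the claim.

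Let $(q_i,u_i)_{i\ge1}$ be a system provided by the claim. Write $u_i=v_i+d(u_i)\,s_i$
with $v_i\in K$ and $s_i\in K-K$. Put
\[
h_i:=\frac{d(u_i)}{\eps}\,q_i\quad(i\ge1),\qquad h_0:=1-\sum_{i\ge1}h_i,\qquad s_0:=0 .
\]
All $h_j$ belong to $\cH_m$, and their sum is $1$. The weights $q_ih_j\in\cH_{2m}$ and the
nodes $v_i+\eps s_j\in K_\eps$ form the required system, since
\[
\sum_{i,j}q_ih_j\,(v_i+\eps s_j)=\sum_iq_iv_i+\eps\sum_jh_js_j=\sum_iq_iu_i=x .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $m\ge4$. Let $b$ be the largest power of two with $6b-2\le m$, so that
$m<12b$. Given a faithful state of order $3b-1$, build the tree of
Proposition~\ref{prop:adapt} with $k=1$. By \eqref{eq:unbiased}, the pairs
$(q_\omega,U_1(\omega))$, indexed by the leaves, form a barycentric system. Hence
Lemma~\ref{lem:minimax} applies with $\eps_0=40n^2/(3b)<160n^2/m$. It gives a system of
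order $6b-2\le m$ with nodes in $K_{160n^2/m}$.

For the other bound, let $b=\lfloor m/4\rfloor\ge m/7$. Given a faithful state $L$ of
order $2b$, take the tree of depth $b$ in which every inner vertex carries the system
adapted to $c=L(x)$. The mean $u$ of the $b$ draws is unbiased, and
Lemma~\ref{lem:sample} gives
\[
\E\,d(u)\le\E\,|u-\xi|_c\le2n/\sqrt b<6n/\sqrt m .
\]
Lemma~\ref{lem:minimax} now gives a system of order $4b\le m$ with nodes in
$K_{6n/\sqrt m}$.

Finally let $m\le3$, so that $n-1\le\eps_{n,m}$. Let $v_0,\dots,v_n$ span a simplex of
maximal volume in $K$, with affine barycentric coordinates $\lambda_i(x)$. By maximality,
$\lambda_i\le1$ on $K$. The weights $(1-\lambda_i)/n$ and the nodes
$\sum_{j\ne i}v_j-(n-1)v_i\in K_{n-1}$ form a system of order one.
\end{proof}

\subsection{A lower bound for the ball}

\begin{theorem}\label{thm:lower}
Let $n\ge2$. If a barycentric system of order $m$ on $\Ball$ has its nodes in $R\Ball$,
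then
\[
R\ge\sqrt{1+(n-1)^2/m}=1+2\leps_{n,m}.
\]
\end{theorem}

\begin{proof}
After splitting the weights and discarding zero terms, we may assume that each $q_i$ is a
positive multiple of a product of $m$ factors $1+\langle v,x\rangle$ with $|v|\le1$. Each
factor vanishes at no more than one point of the unit sphere. So, after a rotation, all
factors are positive at $e=(0,\dots,0,1)$. All functions and derivatives below are
evaluated at $e$. Write $\bar v$ for the first $n-1$ coordinates of a vector $v$, and
$\bar\nabla$ for the gradient in these coordinates. Let
\[
\mathcal D:=\partial_1^2+\dots+\partial_{n-1}^2-2\partial_n .
\]
For a factor $\ell=1+\langle v,x\rangle$, the inequality $|\bar v|^2\le1-v_n^2$ gives
\[
\mathcal D\log\ell=-\frac{|\bar v|^2}{(1+v_n)^2}-\frac{2v_n}{1+v_n}\ge-1 .
\]
Hence $\mathcal D\log q_i\ge-m$. Applying $\mathcal D$ to $\sum_iq_i=1$, we get
\[
0=\sum_iq_i\big(\mathcal D\log q_i+|\bar\nabla\log q_i|^2\big),
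\qquad\text{so}\qquad
\sum_iq_i\,|\bar\nabla\log q_i|^2\le m .
\]
The last coordinate of $\sum_iq_iu_i=e$ shows that $\sum_iq_iu_{i,n}^2\ge1$. Thus
$\sum_iq_i|\bar u_i|^2\le R^2-1$. Now take the divergence of the identity
$\sum_iq_i(x)\bar u_i=\bar x$ in the first $n-1$ variables. By the Cauchy--Schwarz
inequality,
\[
n-1=\sum_iq_i\,\langle\bar\nabla\log q_i,\bar u_i\rangle\le\sqrt m\,\sqrt{R^2-1}.\qedhere
\]
\end{proof}

\subsection{Some examples}

\begin{exm}\label{ex:cube}
The weights $\prod_{j=1}^n\frac12(1+u_jx_j)$, with nodes $u\in\{\pm1\}^n$, form a system
of order $n$ on the cube $[-1,1]^n$, and therefore on $\Ball$. Its nodes have length
$\sqrt n$. For $m=n$, Theorem~\ref{thm:lower} requires $R^2\ge n-1+1/n$, so the lower
bound is almost attained.
\end{exm}

\begin{exm}
Repeating a single measurement does not give the rate $1/m$. Let $K$ be the unit disc and
let $(e_i,g_i)$ be any system of order one with nonzero weights. Its nodes affinely span
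the plane. Let $L$ be evaluation at a boundary point where all $e_i$ are positive.
Repeated draws are then independent, their expectation is that boundary point, and their
variance in the normal direction is positive. By the central limit theorem, the mean $u$
of $m$ draws has $\E\,d(u)$ of order $m^{-1/2}$.
\end{exm}

\section{A Finite de Finetti Theorem}\label{sec:df}

\subsection{The case of bipartite marginals}

\begin{theorem}\label{thm:df}
Let $K\subseteq\R^n$ be a convex body, and let $\Lambda$ be an extension of order $m\ge1$
on $(K_0,K)$. Then there is a probability measure $\mu$ on $K_0\times K$ such that
\begin{equation}\label{eq:df}
\Big|\Lambda(f)-\int f\,d\mu\Big|\le2\eps_{n,m}\,\max_{K_0\times K}|f|
\qquad\text{for all }f\in\R[w]_1\otimes\R[x]_1 .
\end{equation}
For $n\ge2$ and $K_0=K=\Ball$, the statement is false with any constant smaller than
$2\leps_{n,m}$ in place of $2\eps_{n,m}$.
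\end{theorem}

\begin{proof}
Take the system $(q_i,u_i)$ of Theorem~\ref{thm:main}, and points $v_i\in K$ with
$\|u_i-v_i\|\le\eps_{n,m}$. By \eqref{eq:ext}, $\Lambda(wq_i)=\Lambda(q_i)w_i$ with
$w_i\in K_0$. Since $f(w,x)=\sum_iq_i(x)f(w,u_i)$, we have
\[
\Lambda(f)=\sum_i\Lambda(q_i)\,f(w_i,u_i).
\]
Let $\mu$ give mass $\Lambda(q_i)$ to $(w_i,v_i)$. Then \eqref{eq:df} follows from
\eqref{eq:lip}.

For the second assertion, let $K=\Ball$ and $1\le R<1+2\leps_{n,m}$. Consider the convex
cone in $\R[x]_m^{\,n+1}$ generated by the tuples $(q,qu)$, where $u\in R\Ball$ and $q$ is
a product of $m$ factors $1+\langle v,x\rangle$ with $|v|\le1$. The generators form a
compact set on which $q(0)=1$, so the cone is closed. By Theorem~\ref{thm:lower}, it does
not contain $(1,x)$. Hence there are functionals $L_0,\dots,L_n$ on $\R[x]_m$ with
\[
L_0(q)+\sum_{j=1}^nu_jL_j(q)\ge0\quad(q\in\cH_m,\ u\in R\Ball),
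\qquad L_0(1)+\sum_{j=1}^nL_j(x_j)<0 .
\]
The first condition says that $R\,|(L_1(q),\dots,L_n(q))|\le L_0(q)$ on $\cH_m$. If
$L_0(1)$ were zero, all $L_j$ would vanish, because $1$ is interior to $\cH_m$. So we may
assume $L_0(1)=1$. By \eqref{eq:ext}, the formulas $\Lambda(q)=L_0(q)$ and
$\Lambda(w_jq)=RL_j(q)$ define an extension of order $m$ on $(\Ball,\Ball)$. For
$f=\langle w,x\rangle$ we have $\Lambda(f)<-R$, while $|f|\le1$ on $\Ball\times\Ball$. The
left side of \eqref{eq:df} thus exceeds $R-1$ for every $\mu$.
\end{proof}

\subsection{The case of marginals on several copies}

We first compare a symmetric multi-affine function with its value on the diagonal.

\begin{lemma}\label{lem:diag}
Let $F$ be a symmetric function on $(\R^n)^k$ that is affine in each argument, with
$|F|\le1$ on $K^k$. If $v_1,\dots,v_k\in K$ have mean $v$, then
\[
|F(v_1,\dots,v_k)-F(v,\dots,v)|\le\frac1k\sum_{i,j}\|v_i-v_j\|^2 .
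\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$, put $s_i=v_i-v$, $y_i=v+ts_i\in K$ and $\phi(t)=F(y_1,\dots,y_k)$. Let
$D_i$ be the differential of $F$ in its $i$th argument at $(y_1,\dots,y_k)$. For $i\ne j$,
let $\Gamma_{ij}$ be the mixed second differential in the arguments $i$ and $j$. Its values
on $(K-K)\times(K-K)$ are alternating sums of four values of $F$ on $K^k$. Hence
$|\Gamma_{ij}(s,s')|\le4\|s\|\|s'\|$. The symmetry of $F$ gives
$D_i-D_j=\Gamma_{ij}(\,\cdot\,,y_j-y_i)$. Since $\sum_is_i=0$,
\[
|\phi'(t)|=\Big|\sum_iD_i(s_i)\Big|
=\frac1{2k}\Big|\sum_{i,j}(D_i-D_j)(s_i-s_j)\Big|
\le\frac{2t}{k}\sum_{i,j}\|v_i-v_j\|^2 .
\]
Integrate over $[0,1]$.
\end{proof}

\begin{theorem}\label{thm:dfk}
Let $K\subseteq\R^n$ be a convex body, let $k\ge1$, and assume that
$\delta:=2000k^2n^2/m\le1$. For every extension $\Lambda$ of order $m$ on $(K_0,K)$ there
is a probability measure $\mu$ on $K_0\times K$ such that
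\[
\Big|\Lambda(f)-\int f\,d\mu\Big|\le\delta\,\|f\|_{(k)}
\qquad\text{for all }f\in\R[w]_1\otimes\R[x]_k .
\]
\end{theorem}

\begin{proof}
We may assume that the restriction $L$ of $\Lambda$ to $\R[x]_m$ is faithful. The general
case follows by mixing $\Lambda$ with a point evaluation and using the weak compactness of
the set of probability measures.

Let $b$ be the largest power of two with $(k+2)b\le m/2$. Then $b\ge m/(12k)$. Build the
tree of Proposition~\ref{prop:adapt} for $L$, $b$ and $k$. Its depth is at most $m/2$. So
for every vertex $\alpha$, the functional
$\Lambda_\alpha(g):=\Lambda(q_\alpha g)/\Lambda(q_\alpha)$ is an extension of order at
least $m/2$.

We first claim that if $G(w;x^1,\dots,x^j)$ is affine in each argument and $j\le k$, then
\begin{equation}\label{eq:bounded}
\big|\Lambda_\alpha\big(G(w;x,\dots,x)\big)\big|\le2\max_{K_0\times K^j}|G| .
\end{equation}
To see this, take the system $(q_i,u_i)$ of Theorem~\ref{thm:main} of order
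$\lfloor m/(2k)\rfloor\ge m/(4k)$. Its nodes lie in $K_\eps$ with $\eps=640kn^2/m$. We have
\[
G(w;x,\dots,x)=\sum q_{i_1}\cdots q_{i_j}\,G(w;u_{i_1},\dots,u_{i_j}),
\]
and the products $q_{i_1}\cdots q_{i_j}$ lie in $\cH_{\lfloor m/2\rfloor}$ and add up to
$1$. By \eqref{eq:ext}, the left side of \eqref{eq:bounded} is therefore at most the
maximum of $|G|$ on $K_0\times K_\eps^j$. By \eqref{eq:lip}, passing from $K$ to $K_\eps$
increases this maximum by a factor of at most $(1+2\eps)^k\le e^{0.64}<2$. This proves the
claim.

Let $\alpha_l$ be the vertex reached after $l$ of the final blocks, for $0\le l\le k$.
Choose $v_l\in K$, as a function of $U_l$, with $\|U_l-v_l\|=d(U_l)$. Let $v$ be the mean
of $v_1,\dots,v_k$, and put $w_*:=\Lambda_{\alpha_k}(w)\in K_0$. We take for $\mu$ the law
of $(w_*,v)$.

Suppose $\|f\|_{(k)}\le1$, let $F$ be the polarization of $f$, and set
\[
T_l:=\E\,\Lambda_{\alpha_l}\big(F(w;v_1,\dots,v_l,x,\dots,x)\big).
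\]
Then $T_0=\Lambda(f)$ and $T_k=\E\,F(w_*;v_1,\dots,v_k)$. By \eqref{eq:unbiased},
\[
T_{l-1}=\E\,\Lambda_{\alpha_l}\big(F(w;v_1,\dots,v_{l-1},U_l,x,\dots,x)\big).
\]
Now \eqref{eq:lip}, \eqref{eq:bounded} and Proposition~\ref{prop:adapt} give
\[
|T_{l-1}-T_l|\le4\,\E\,d(U_l)\le\frac{160\,n^2}{3\,b}.
\]
Since $\xi\in K$, we also have $\|v_l-\xi\|\le2\|U_l-\xi\|$, and hence
$\E\|v_i-v_j\|^2\le64n^2/b$. By Lemma~\ref{lem:diag}, $|T_k-\int f\,d\mu|\le64kn^2/b$. The
total error is at most
\[
\Big(\frac{160}{3}+64\Big)\frac{kn^2}{b}\le\frac{1408\,k^2n^2}{m}\le\delta .\qedhere
\]
\end{proof}

\section{Containment of Spectrahedrops}\label{sec:drop}

In this section $A(x,y)$ is a strictly feasible pencil, $P_A$ is bounded, and
$K:=\overline{P_A}$. Then $K$ is a convex body.

\begin{lemma}\label{lem:kron}
If $q_i\in\cH_m(K)$ and $C_i\succeq0$ are constant matrices, then the finite sum
$\sum_iq_i(x)C_i$ has the form $\sum_jV_j^TA(x,y)^{\otimes m}V_j$ with constant $V_j$.
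\end{lemma}

\begin{proof}
For large $r$, Theorem~\ref{thm:dual} gives $r\pm x_1=\lambda_\pm+\tr(Z_\pm A)$, where
necessarily $Z_\pm\ne0$. So $\tr((Z_++Z_-)A)$ is a constant, and this constant is positive
by strict feasibility. We can therefore absorb the term $\lambda$ in
Theorem~\ref{thm:dual}: every affine polynomial that is nonnegative on $K$ is a sum of
terms $v^TA(x,y)v$ with constant vectors $v$. Multiplying $m$ of these, we see that every
element of $\cH_m$ is a sum of terms $v^TA^{\otimes m}v$. Finally, each $C_i$ is a sum of
matrices $aa^T$, and $(v^TA^{\otimes m}v)\,aa^T=V^TA^{\otimes m}V$ for $V=va^T$.
\end{proof}

\subsection{The case of linear pencils}

\begin{theorem}\label{thm:pos}
Let $A(x,y)$ be a strictly feasible linear pencil with $K=\overline{P_A}\subseteq\R^n$
bounded, and let $B(x,z)$ be any linear pencil. If $K_{\eps_{n,m}}\subseteq P_B$, then there
are a tuple $p(x)$ of polynomials of degree at most $m$ and constant matrices $V_i$ with
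\[
B(x,p(x))=\sum_iV_i^T\,A(x,y)^{\otimes m}\,V_i .
\]
Conversely, let $n\ge2$ and $0\le\eps<\leps_{n,m}$. Then there are diagonal pencils $A$ and
$B$ as above, with $K_\eps=P_B$, for which no such identity holds, whatever the degree of
$p$.
\end{theorem}

\begin{proof}
Let $(q_i,u_i)$ be the system of Theorem~\ref{thm:main}. Each node lies in $P_B$, so
$B(u_i,z_i)\succeq0$ for some $z_i$. Put $p:=\sum_iq_iz_i$. As $B$ is affine,
\eqref{eq:bary} gives
\begin{equation}\label{eq:lift}
B(x,p(x))=\sum_iq_i(x)\,B(u_i,z_i),
\end{equation}
and Lemma~\ref{lem:kron} applies.

For the converse, choose $\theta>1$ with $\theta(1+2\eps)<1+2\leps_{n,m}$, and a polytope
$K=-K$ with $\Ball\subseteq K\subseteq\theta\Ball$. Let $A(x)$ be the diagonal pencil of
its facet inequalities, and let $u_1,\dots,u_N$ be the vertices of $K_\eps=(1+2\eps)K$.
Write the general solution of the linear system
\[
\sum_i\lambda_i=1,\qquad\sum_i\lambda_iu_i=x
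\]
as an affine function $\lambda(x,z)$ of $x$ and free parameters $z$. Then
$B:=\diag(\lambda_1,\dots,\lambda_N)$ has $P_B=K_\eps$. Suppose \eqref{eq:cert} holds.
Comparing diagonal entries shows that $\lambda_i(x,p(x))\in\cH_m(K)\subseteq\cH_m(\Ball)$.
These polynomials and the nodes $u_i$ form a barycentric system of order $m$ on $\Ball$,
contrary to Theorem~\ref{thm:lower}.
\end{proof}

Because the margin is explicit, the failure of the semidefinite program at a single order
refutes the containment.

\begin{cor}\label{cor:test}
Let $A$ be strictly feasible, let $P_A$ be compact with $-P_A\subseteq sP_A$ for some
$s\ge1$, and let $P_B$ be closed. Put $\theta_m:=(1+(1+s)\eps_{n,m})^{-1}$. Then
$P_A\subseteq P_B$ if and only if, for every $m\ge1$, the pencil $B(\theta_mx,z)$ has a
certificate \eqref{eq:cert} of order $m$.
\end{cor}

\begin{proof}
The spectrahedrop of $B(\theta_mx,z)$ is $\theta_m^{-1}P_B$, and
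$K_{\eps_{n,m}}\subseteq\theta_m^{-1}K$. So Theorem~\ref{thm:pos} gives one implication.
Conversely, the certificates show that $\theta_mP_A\subseteq P_B$ for all $m$, and
$\theta_m\to1$.
\end{proof}

One may take $s=1$ if $P_A=-P_A$, and $s=n$ if the centroid of $P_A$ is the origin.

\begin{exm}
The pencil
\[
B(x,z)=\begin{bmatrix}1&x_1&z\\x_1&1&x_2\\z&x_2&1\end{bmatrix}
\]
from \cite[Section 4]{KN} has $P_B=[-1,1]^2$. A vertex $u$ of this square lifts to
$z=u_1u_2$. With the system of Example~\ref{ex:cube}, formula \eqref{eq:lift} becomes
\[
B(x,x_1x_2)=\sum_{u\in\{\pm1\}^2}\frac{(1+u_1x_1)(1+u_2x_2)}{4}
\begin{bmatrix}u_1\\1\\u_2\end{bmatrix}\begin{bmatrix}u_1\\1\\u_2\end{bmatrix}^T .
\]
This recovers the lifting polynomial $x_1x_2$ used there.
\end{exm}

\subsection{The case of higher degree in $x$}

Let $Q(x,z)=Q_0(x)+\sum_jz_jB_j$, where $Q_0$ is a symmetric matrix polynomial of degree at
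most $k$ and the $B_j$ are constant symmetric matrices. Let $\|Q_0\|_{(k)}$ be the maximum
over $K^k$ of the spectral norm of the polarization of $Q_0$. The positivity hypothesis
below is the one used in \cite[Theorem 4.1]{KN}. No bound on the lifts $z$ is needed.

\begin{theorem}\label{thm:poly}
Let $A$ be strictly feasible with $P_A$ bounded, and assume $\delta:=2000k^2n^2/m\le1$.
Suppose there is $\gamma>\delta\|Q_0\|_{(k)}$ such that every $x\in P_A$ has some $z$ with
$Q(x,z)\succeq\gamma I$. Then
\[
Q(x,p(x))=\sum_iV_i^T\,A(x,y)^{\otimes m}\,V_i
\]
for some constant matrices $V_i$ and polynomials $p_j$ of degree at most $m$.
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the convex cone generated by the $qC$ with $q\in\cH_m$ and
$C\succeq0$, and by the $pB_j$ with $p\in\R[x]_m$. By Lemma~\ref{lem:kron}, it suffices to
show that $Q_0\in\mathcal M$. If $q$ is a product of $m$ effects and $0\preceq C\preceq I$,
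then $I-qC=(1-q)I+q(I-C)$, so $I\pm qC\in\mathcal M$. Hence $I$ is an interior point of
$\mathcal M$ in the space of symmetric matrix polynomials of degree at most $m$.

Suppose $Q_0\notin\mathcal M$. Then there is a functional $\varphi$ that is nonnegative on
$\mathcal M$, with $\varphi(I)=1$ and $\varphi(Q_0)\le0$. Define symmetric matrices $W(q)$,
linear in $q$, by $\varphi(qC)=\tr(W(q)C)$. Let
\[
K_0:=\{w\succeq0:\ \tr w=1,\ \tr(wB_j)=0\text{ for all }j\}.
\]
This set contains $W(1)$. By \eqref{eq:ext}, the formulas $\Lambda(q)=\tr W(q)$ and
$\Lambda(wq)=W(q)$ define an extension of order $m$ on $(K_0,K)$. The polynomial
$f(w,x)=\tr(wQ_0(x))$ satisfies $f\ge\gamma$ on $K_0\times K$ and
$\|f\|_{(k)}\le\|Q_0\|_{(k)}$. Theorem~\ref{thm:dfk} gives
\[
\varphi(Q_0)=\Lambda(f)\ge\gamma-\delta\|Q_0\|_{(k)}>0,
\]
a contradiction.
\end{proof}

\section{Conclusions and discussion}\label{sec:con}

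Every convex body in $\R^n$ carries barycentric systems of order $m$ whose nodes are within
$O(n^2/m)$ of the body. Applied to lifts of the nodes, they give lifting polynomials and
containment certificates. Applied to a symmetric extension, they give a nearby separable
state. For $n\ge2$ the Euclidean ball is the hardest case, up to an absolute factor.

\subsection{The case of quantum states with linear constraints}

Let $\mathcal X$ and $\mathcal Y$ be finite-dimensional complex Hilbert spaces, with
Hermitian operators $N_i$ on $\mathcal X$ and $M_j$ on $\mathcal Y$. Let $K_0$ be the set
of density matrices $\sigma$ on $\mathcal X$ with $\tr(N_i\sigma)=0$ for all $i$. Let $K$
be the set of density matrices $\tau$ on $\mathcal Y$ with $\tr(M_j\tau)=0$ for all $j$.
Every affine constraint can be written in this way. In particular, $K_0$ and $K$ may be sets
of normalized Choi matrices of channels.

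\begin{cor}\label{cor:quantum}
Assume $n:=\dim K\ge1$. Let $\rho$ be a density matrix on
$\mathcal X\otimes\mathcal Y^{\otimes m}$ that is invariant under permutations of the
copies of $\mathcal Y$. Suppose that
\[
\tr_{\mathcal X}\big[(N_i\otimes I)\rho\big]=0,\qquad
\tr_{\mathcal Y_m}\big[(I\otimes M_j)\rho\big]=0\qquad\text{for all }i,j,
\]
where the second partial trace is over the last copy of $\mathcal Y$ only. Let $\rho_k$ be
the marginal of $\rho$ on $\mathcal X\otimes\mathcal Y^{\otimes k}$. Then there is a
probability measure $\mu$ on $K_0\times K$ with
\[
\Big\|\rho_1-\int\sigma\otimes\tau\,d\mu\Big\|_1\le\frac{320\,n^2}{m}.
\]
If $m\ge2000k^2n^2$, there is also one with
$\|\rho_k-\int\sigma\otimes\tau^{\otimes k}d\mu\|_1\le2000k^2n^2/m$.
\end{cor}

\begin{proof}
The marginal of $\rho$ on each copy of $\mathcal Y$ lies in $K$. Its range is thus contained
in the range of a relative interior point of $K$. After replacing $\mathcal Y$ by the latter
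range and compressing the $M_j$, we may assume that $K$ contains a positive definite matrix.
Then $K$ is a convex body in the affine space given by $\tr\tau=1$ and $\tr(M_j\tau)=0$,
which we identify with $\R^n$.

Each affine function on this space is $\ell_E(\tau)=\tr(E\tau)$ for a Hermitian $E$, unique
modulo the real span of the $M_j$. If the function is nonnegative on $K$, semidefinite
duality lets us choose $E\succeq0$. By the symmetry of $\rho$ and the second constraint,
\[
W(\ell_{E_1}\cdots\ell_{E_m}):=
\tr_{\mathcal Y^{\otimes m}}\big[(I\otimes E_1\otimes\dots\otimes E_m)\rho\big]
\]
defines a linear map on $\R[x]_m$. For $q\in\cH_m$ we have $W(q)\succeq0$, and
$\tr(N_iW(q))=0$ by the first constraint. So $\Lambda(q)=\tr W(q)$ and $\Lambda(wq)=W(q)$
define an extension of order $m$ on $(K_0,K)$.

Let $O$ be a Hermitian operator on $\mathcal X\otimes\mathcal Y^{\otimes k}$ of norm at most
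$1$. Then $f(\sigma,\tau)=\tr[O(\sigma\otimes\tau^{\otimes k})]$ satisfies
$\|f\|_{(k)}\le1$ and $\Lambda(f)=\tr(O\rho_k)$. Apply Theorems~\ref{thm:df} and
\ref{thm:dfk}, and maximize over $O$.
\end{proof}

Consequently, semidefinite hierarchies for constrained bilinear optimization of the kind
introduced in \cite{BBFS} converge at the rate $1/m$ when the constraints are imposed as in
Corollary~\ref{cor:quantum}. The trace norm bound does not involve $\dim\mathcal X$ or the
conditioning of the constraints.

\subsection{Some open questions}

If $K$ has its centroid at the origin, then $K_\eps\subseteq(1+(n+1)\eps)K$. So
Theorem~\ref{thm:main} places the nodes in a dilate of $K$ by $1+O(n^3/m)$. For centrally
symmetric bodies it gives $1+O(n^2/m)$.

\begin{ques}
Does a dilation by $1+O(n^2/m)$, about a suitable center, suffice for every convex body?
\end{ques}

For simplices and density matrices of fixed dimension, the error on $k$ copies is $O(k/m)$
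in total variation and trace norm, respectively \cite{DF,CKMR}.

\begin{ques}
Can the factor $k^2$ in Theorem~\ref{thm:dfk} be replaced by $k$?
\end{ques}

Lemma~\ref{lem:minimax} uses a separation argument, so the systems of
Theorem~\ref{thm:main} are not explicit.

\begin{ques}
Given a pencil $A$ and a point $x\in P_A$, can one sample from the weights $q_i(x)$ of such
a system in time polynomial in $m$ and the size of $A$?
\end{ques}

\end{document}
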